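\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Learn}{\texttt{Learn}}
\newcommand{\Novel}{\texttt{Novel}}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{Exploration with General Value Function Approximation and No Replay:\\
A Space-Preserving Reduction to Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

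\begin{document}
\maketitle

\begin{abstract}
Provably efficient algorithms for reinforcement learning (RL) with general value function approximation remember where they have been. They keep a replay buffer, a subsample of it, or a list of past policies. We show that this record can be dropped. Let $\cF$ be a class of bounded eluder dimension that contains all Bellman backups, as in Wang, Salakhutdinov and Yang (2020). The class need not be linear or convex. We turn any one-pass least-squares learner for $\cF$ into an RL algorithm that finds a near-optimal policy with polynomial overhead in samples. Its memory holds two copies of the learner, $\wt O(H)$ functions from $\cF$, two observations and some counters, where $H$ is the horizon. The number of stored objects does not depend on the eluder dimension. Neither the learner's memory nor the factor $H$ can be dropped in general. We also show that the usual way of summarizing experience cannot be improved. For some classes whose eluder dimension and log-covering numbers are $O(d)$, a bonus that approximates the confidence width needs $\wt\Omega(d^3)$ bits, and a subsample defining it needs $\wt\Omega(d^2)$ points. This answers the question of Wang, Salakhutdinov and Yang on the size of their subsample.
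\end{abstract}

\section{Introduction}

An agent in reinforcement learning (RL) has to predict the value of its actions, and it has to reach the states where its predictions are still poor. The second task seems to require a record of past experience. In a small Markov decision process (MDP) this record is cheap. One counter per state-action pair suffices, so optimistic $Q$-learning explores in the space occupied by its $Q$-function~\citep{jin2018}.

With function approximation the record is far larger than the value function. Wang, Salakhutdinov and Yang~\citep{wsy} gave a provably efficient algorithm for any class $\cF$ that contains all Bellman backups and has bounded eluder dimension and covering numbers. Their algorithm keeps every transition for regression, and it defines its exploration bonus through a subsample. Suppose that the eluder dimension and the log-covering numbers are of order $d$. Then a value function takes $\wt O(d)$ bits, whereas the subsample has $\wt O(d^2)$ points and takes $\wt O(d^3)$ bits. They asked whether the subsample can be made smaller.

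Supervised learning often needs no such record. Stochastic gradient descent reads each example once and stores only its current parameters. Deep RL agents that work in the same way have recently performed well~\citep{elsayed,nilaksh}, but they come without exploration guarantees. This leads to the following question.
\begin{center}
\emph{If a class of value functions can be fitted in small space,\\ can an agent also explore with it in small space?}
\end{center}

In this paper we show that the answer is yes, under the structural assumptions of~\citep{wsy}. Theorem~\ref{thm:main} is a black-box reduction from RL to one-pass regression over $\cF$. It preserves polynomial sample complexity. Besides two copies of the regression algorithm, it stores $\wt O(H)$ members of $\cF$ and two observations. Up to a logarithmic factor, those members take the space of a single $Q$-function for horizon $H$. Theorem~\ref{thm:well} gives almost the same conclusion for a learner that works only on well-specified data.

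The idea is to store a policy that can regenerate the useful experience. We measure novelty against the agent's current policy, and we recompute it from fresh episodes whenever it is needed. We then train one softmax policy until little that can be reached is novel to it. Because $\cF$ contains all backups, the logits of this policy have a short description however long we train.

We also show that better subsampling could not have given this result. By Theorem~\ref{thm:lower}, the bounds of~\citep{wsy} on the subsample and on the complexity of the bonus are optimal up to logarithmic factors.

Our guarantees concern finding a near-optimal policy. The polynomials have high degree, and we do not obtain the square-root regret that is possible with a replay buffer.

\subsection{Related Work}

\paragraph{RL with General Function Approximation.}
The eluder dimension is due to Russo and Van Roy~\citep{russo}. Kong et al.~\citep{kong} made the subsampling of~\citep{wsy} online, but their regressions still use all past transitions. Later work sharpened the regret given an oracle for bonuses of low complexity~\citep{voql,mql}. The policy-based methods of~\citep{pcpg,eniac} store a growing list of policies. We know of no earlier algorithm for this setting in which the number of stored functions and observations is independent of the eluder dimension.

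\paragraph{Memory in RL.}
The closest result is that of Zanette and Wainwright~\citep{zw} for linear MDPs with $p$ features. They replace stored transitions by stored policies, and they obtain square-root regret with $\wt O(p^3H^2)$ storage. We take the idea of regenerating data from them. Space-saving variants of least-squares value iteration for linear MDPs are studied in~\citep{john}. Both works rely on covariance matrices, which a general class does not have.

\paragraph{Memory in Supervised Learning.}
Learning parities needs quadratic memory or exponentially many samples~\citep{raz}, and noise raises the memory further~\citep{gklr,lpn}. Parities have small eluder dimension. A general space bound for RL must therefore include the space needed for regression.

\paragraph{Reductions to Regression.}
Golowich, Moitra and Rohatgi~\citep{gmr} showed, under a cryptographic assumption, that a regression oracle does not suffice for efficient RL in block MDPs. Rohatgi and Foster~\citep{rf} identified a stronger oracle that does. We differ from~\citep{gmr} in assuming bounded eluder dimension and a proper learner, that is, one whose output lies in $\cF$. Our bonus uses both properties.

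\paragraph{Techniques.}
We run exponential weights at every state~\citep{ekm} and use a form of the performance difference lemma~\citep{kl}. Bonuses defined by the current policy appear in work on adversarial linear MDPs~\citep{luo,sherman}. Planting one point in a regression problem has been used to compute confidence widths~\citep{foster,kong} and to measure novelty in deep RL~\citep{ex2}. Compact representations of a sum of critics are studied in~\citep{lazic,lin}. Ours uses the merging scheme of Bentley and Saxe~\citep{bs}. Stopping the comparator at poorly covered states follows~\citep{vox}.

\section{Preliminaries}

We write $[N]=\{1,\dots,N\}$. The symbols $\wt O$ and $\wt\Omega$ hide logarithmic factors.

\paragraph{Episodic Markov Decision Process.}
An MDP has a finite state set $\cS$, a finite action set $\cA$ with $|\cA|\ge2$, a horizon $H$, an initial distribution $\mu$, transition kernels $P_h$ and rewards $r_h:\cS\times\cA\to[0,1/H]$. Returns thus lie in $[0,1]$. We write $P_hV(s,a)=\sum_{s'}P_h(s'\mid s,a)V(s')$ for $h<H$, and $P_HV=0$. A policy is Markov and may be randomized. We fix a deterministic optimal policy $\pi^*$. A policy is \emph{$\varepsilon$-optimal} if its expected return is within $\varepsilon$ of that of $\pi^*$. Every episode starts from $\mu$, and the agent cannot reset to a state of its choice.

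\paragraph{Space.}
The space of an algorithm is the largest number of bits that it carries from one step of interaction to the next. It knows $\cF$, sees the current observation and has fresh random bits. Its output policy must be determined by its final memory. Let $b_0$ be the number of bits needed to write down a state, an action and a partial sum of rewards. The size of $\cS$ enters our bounds only through $b_0$.

\paragraph{Additional Notations.}
For a distribution $D$ on $\cS\times\cA$, let $\|f\|_D^2=\EE_{z\sim D}f(z)^2$. For a finite multiset $\cZ$, let $\|f\|_\cZ^2=\sum_{z\in\cZ}f(z)^2$. For a measure $q$ on $\cS$, let $\langle q,V\rangle=\sum_sq(s)V(s)$. We write $f_h(s,\pi)$ for the mean of $f_h(s,a)$ under $a\sim\pi_h(\cdot\mid s)$. The law of $s_h$ under $\pi$ is $\mu_h^\pi$.

\paragraph{Our Assumptions.}
We are given a class $\cF$ of functions from $\cS\times\cA$ to $[-R,R]$, where $R\ge2$. Our assumption on the MDP is Assumption~1 of~\citep{wsy}, rescaled by $1/H$ and allowed to depend on $h$.

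\begin{assum}\label{as:closed}
For all $h\in[H]$ and all $V:\cS\to[0,1]$, we have $r_h+P_hV\in\cF$.
\end{assum}

\begin{defn}[Eluder dimension~\citep{russo}]
A pair $z$ is \emph{$\omega$-independent} of $\cZ$ if some $f,f'\in\cF$ have $\|f-f'\|_\cZ\le\omega$ and $|f(z)-f'(z)|>\omega$. Otherwise it is \emph{$\omega$-dependent} on $\cZ$. We let $\dim_E(\cF,\omega)$ be the greatest length of a sequence in which, for a common $\omega'\ge\omega$, each term is $\omega'$-independent of the earlier terms.
\end{defn}

\begin{defn}[Streaming learner]\label{def:learner}
A \emph{streaming learner} for $\cF$ with accuracy $\xi$ and factor $\kappa\ge1$ makes one pass over $n$ i.i.d.\ examples $(z,y)$ with $|y|\le R$. It uses $M$ bits of memory and outputs a $b$-bit description of a function $\wh f\in\cF$. For every distribution of examples, with marginal $D$ and regression function $g(z)=\EE[y\mid z]$, it satisfies
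\begin{equation}\label{eq:learner}
\big(\EE\|\wh f-g\|_D^2\big)^{1/2}\le\kappa\inf_{f\in\cF}\|f-g\|_D+\xi.
\end{equation}
\end{defn}

A least-squares method with expected excess risk at most $\xi^2$ has $\kappa=1$. We call the learner \Learn. By the triangle inequality, \eqref{eq:learner} gives
\begin{equation}\label{eq:learner2}
\big(\EE\|\wh f-f\|_D^2\big)^{1/2}\le(\kappa+1)\|f-g\|_D+\xi\qquad\text{for all }f\in\cF.
\end{equation}

To handle large action sets we explore with a few actions at each state. An \emph{$\alpha$-core of size $m$} assigns to each state $s$ a nonempty set $\cA(s)$ of at most $m$ actions, such that every $(s,a)$ is $\alpha$-dependent on $\{s\}\times\cA(s)$. The choice $\cA(s)=\cA$ always works. Alternatively, scan the actions and keep each one that is $\alpha$-independent of those already kept, adding an arbitrary action if none is kept. This \emph{greedy core} has $m\le\max\{1,\dim_E(\cF,\alpha)\}$. It depends only on $s$ and $\cF$, so it is never stored.

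For a distribution $\nu$ on states, let $\bar\nu$ be the law of $(s,a)$ when $s\sim\nu$ and $a$ is uniform on $\cA(s)$. Define
\[
\nu_1^\pi=\mu,\qquad \nu_{h+1}^\pi=\EE_{z\sim\bar\mu_h^\pi}P_h(\cdot\mid z).
\]
Thus $\nu_{h+1}^\pi$ is reached by following $\pi$ to $s_h$ and then taking a random core action. One episode gives one sample from $\bar\mu_h^\pi$ or $\bar\nu_h^\pi$, together with its reward.

\section{Algorithm}

\paragraph{Overview.}
Algorithm~\ref{alg:main} runs in $H$ stages. Stage $j$ starts with a single policy $\rho_j$, which supplies the regression data for steps $1,\dots,j$. It then improves a sequence of policies $\pi^1,\pi^2,\dots$ on these steps and passes a random one to the next stage. For $j<H$, the reward of $\pi^t$ is a bonus for states that are novel to $\pi^t$ itself. Stage $H$ uses the true reward.

For a target accuracy $\varepsilon\in(0,1)$, let $\eta=\varepsilon/(60H^3)$. Let $T=2^L$ be the least power of two with $T\ge\eta^{-2}\ln|\cA|$, and let $\alpha=1/T$. Note that $\alpha\le\eta$. Fix an $\alpha$-core of size $m$ and set
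\begin{equation}\label{eq:params}
\begin{gathered}
\omega=\frac{\alpha}{4\sqrt m},\qquad d=\max\{1,\dim_E(\cF,\omega)\},\qquad k=\Big\lceil\frac{md}{\alpha\omega}\Big\rceil,\qquad\theta=\frac{\omega}{8k},\\
C=\frac{4\kappa^2}{\theta^2},\qquad\xi=\frac{\alpha^2}{4R(\kappa+1)^L\sqrt{Cm}}.
\end{gathered}
\end{equation}
Here $C$ is the density ratio that the algorithm aims for. Every call to \Learn\ has accuracy $\xi$ and uses fresh episodes.

\begin{algorithm}[t]
\caption{\texttt{$\cF$-Stream}$(\varepsilon)$}\label{alg:main}
\begin{algorithmic}[1]
\State Let $\rho_1$ be the uniform policy
\For{stage $j=1,\dots,H$}
  \State Set $\sigma\gets1$ if $j<H$, and $\sigma\gets0$ if $j=H$
  \State For $h\in[j]$, write $D_h=\bar\nu_h^{\rho_j}$ and start an empty stack
  \State For $h\in[j]$, let $\wh r_h\gets\Learn$ on $z\sim D_h$ with label $r_h(z)$
  \State Draw $\tau$ uniformly from $[T]$
  \For{$t=1,\dots,\tau-1$}
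    \State For $h\in[j]$, let $\wh f_{h,\{t\}}\gets\Learn$ on $z\sim D_h$ with label~\eqref{eq:label}, using $\pi^t$ from~\eqref{eq:policy}
    \For{$h\in[j]$}
      \State Push $\wh f_{h,\{t\}}$ on stack $h$
      \While{the top two entries $\wh f_{h,I},\wh f_{h,I'}$ have $|I|=|I'|$}
        \State $\wh f_{h,I\cup I'}\gets\Learn$ on $z\sim D_h$ with label $(\wh f_{h,I}(z)+\wh f_{h,I'}(z))/2$
        \State Replace the two entries by $\wh f_{h,I\cup I'}$
      \EndWhile
    \EndFor
  \EndFor
  \State Set $\rho_{j+1}\gets\pi^\tau$ and erase $\rho_j$
\EndFor
\State \Return $\rho_{H+1}$
\end{algorithmic}
\end{algorithm}

\subsection{A Bonus That Is Never Stored}

Algorithm~\ref{alg:novel} tests whether a state $s$ is novel to a policy $\pi$. It plants a pair $z=(s,a)$ among fresh data from $\pi$ and fits the data twice, with two different labels at $z$. It reports novelty if the two fits differ at $z$ and nearly agree on further fresh data. Our bonus is the probability of this outcome,
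\[
u_h^\pi(s)=\Pr[\Novel(\pi,h,s)=1].
\]
The algorithm only draws samples of $u_h^\pi(s)$. It never holds a description of this function.

\begin{algorithm}[t]
\caption{$\Novel(\pi,h,s)$}\label{alg:novel}
\begin{algorithmic}[1]
\For{$a\in\cA(s)$ and each multiple $y$ of $2\omega$ in $[0,2-2\omega]$}
  \State $z\gets(s,a)$
  \State $f\gets\Learn$ on an equal mixture of $(z,y)$ and $(z',r_h(z'))$, where $z'\sim\bar\mu_h^\pi$
  \State $f'\gets\Learn$ on the same mixture with $y+2\omega$ in place of $y$
  \State Draw fresh $z_1,\dots,z_k\sim\bar\mu_h^\pi$, checking each one and then discarding it
  \If{$|f(z)-f'(z)|>\omega$ and $|f(z_i)-f'(z_i)|\le\omega/\sqrt k$ for all $i$}
    \State \Return $1$
  \EndIf
\EndFor
\State \Return $0$
\end{algorithmic}
\end{algorithm}

To produce a training example for the critic at step $h$, draw $(s_h,a_h)\sim D_h$ and continue the episode with $\pi^t$. Choose $i\in[H]$ uniformly in advance. The label is
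\begin{equation}\label{eq:label}
r_h(s_h,a_h)+
\begin{cases}
\Novel(\pi^t,i,s_i)&\text{if }j<H\text{ and }h<i\le j,\\
\sum_{h'>h}r_{h'}(s_{h'},a_{h'})&\text{if }j=H,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
The call to \Novel\ is made after the episode has ended. We include $r_h$ in the label so that Assumption~\ref{as:closed} applies, and we subtract it again in the policy when $j<H$.

\subsection{Compressing the Policy}

Exponential weights requires the sum of all earlier critics. At iteration $t$, stack $h$ holds one function for each interval in the dyadic partition $\mathcal I_t$ of $[t-1]$ given by the binary expansion of $t-1$. The function $\wh f_{h,I}$ stands for the average of the critics in $I$. The policy is
\begin{equation}\label{eq:policy}
\pi_h^t(a\mid s)\ \propto\ \exp\Big(\eta\sum_{I\in\mathcal I_t}|I|\,\big(\wh f_{h,I}(s,a)-\sigma\wh r_h(s,a)\big)\Big),\qquad a\in\cA,\ h\in[j].
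\end{equation}
It is uniform at later steps. Since $\cF$ need not be convex, each refit may multiply the error by $\kappa+1$. Refitting a running average at every iteration could therefore cause an error exponential in $T$. With the stack, each critic is refitted at most $L$ times.

\subsection{Computational Efficiency}

With $\cA(s)=\cA$, the algorithm accesses $\cF$ only by calling \Learn\ and evaluating its outputs. It needs no oracle for widths, sensitivities or constrained optimization. An efficient learner with constant $\kappa$ thus gives a running time polynomial in $|\cA|$ and the other parameters. The greedy core removes the polynomial dependence on $|\cA|$ from the number of episodes. Computing it efficiently requires an independence test of the kind assumed in~\citep{wsy}.

\section{Theoretical Guarantee}

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{as:closed} holds, and let $\varepsilon,\delta\in(0,1)$. Suppose that $\cF$ has a streaming learner with factor $\kappa$, with the accuracy $\xi$ in~\eqref{eq:params}, and with resources $n$, $M$ and $b$. Then there is an algorithm that outputs an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses
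\[
K=n^2\cdot\poly\big(d,m,H,1/\varepsilon,\log|\cA|,\log(1/\delta)\big)
\]
episodes, and its space is
\[
2M+O\Big(Hb\log\frac{2H\log_2|\cA|}{\varepsilon}+b_0+\log K\Big).
\]
For constant $\kappa$ we have $1/\xi=\poly(d,m,H,R,1/\varepsilon,\log|\cA|)$. For the greedy core we have $m\le d$.
\end{thm}

\begin{remark}[The two main terms are needed]
For the term $Hb$, let $\cF$ consist of all functions from $[p]\times\{0,1\}$ to $[-2,2]$, so that $M,b=\wt O(p)$. Let all transitions be uniform, and reward one hidden action at each of the $pH$ pairs $(s,h)$. A $1/10$-optimal policy determines four fifths of these bits, so it takes $\Omega(pH)$ bits to describe.

For the term $M$, let $H=1$ and let $s$ be uniform on $\{0,1\}^p$. Reward the action $\langle x,s\rangle\bmod2$ for a hidden $x$. The class of these rewards has $b=p$ and eluder dimension at most $p$. A $1/10$-optimal policy determines $x$. By Raz's theorem~\citep{raz}, finding $x$ from uniform labelled examples takes $\Omega(p^2)$ bits or $2^{\Omega(p)}$ examples.
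\end{remark}

\begin{remark}[Generalized linear functions]
Let $f_v(z)=\psi(\langle v,\phi(z)\rangle)$ with $v\in\mathbb R^p$, $\|v\|\le W$ and $\|\phi\|\le1$. Suppose $c_1\le\psi'\le c_2$ for positive constants $c_1,c_2$. The eluder dimension is $\wt O(p)$~\citep{russo}. Run projected online gradient descent with gradients $(f_{v_t}(z)-y)\phi(z)$ on a polynomially fine grid, and output a random iterate $\wh f$. Fix $v$, and put $\Delta=\|f_v-g\|_D$ and $X^2=\EE\|\wh f-f_v\|_D^2$. The usual regret bound gives
\[
\frac{X^2}{c_2}-\frac{\Delta X}{c_1}\le\frac1n\sum_t\EE\big[(f_{v_t}-g)(z)\,\langle v_t-v,\phi(z)\rangle\big]=O\Big(\frac{RW}{\sqrt n}\Big).
\]
This is a streaming learner with $\kappa=1+c_2/c_1$, polynomial $n$ and $M,b=\wt O(p)$. Theorem~\ref{thm:main} gives polynomial sample complexity in space $\wt O(pH+b_0)$.
\end{remark}

The proof rests on three observations.

\paragraph{The Bonus.}
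Bounded eluder dimension implies that a policy rarely visits states that are novel to itself. Hence every $\pi^t$ collects little bonus. Exponential weights competes with $\pi^*$, so on average $\pi^*$ also collects little bonus. This forces a typical $\pi^t$ to cover $\pi^*$.

\paragraph{The Compression.}
The functions $r_h+P_hV$ form a convex subset of $\cF$. The agent does not know this subset. But all exact critics lie in it, so their averages lie in $\cF$ and can be refitted.

\paragraph{The Induction over Stages.}
Our estimates are accurate only where $\rho_j$ covers $\pi^*$. We therefore stop $\pi^*$ when it first leaves that region. The ratio $C$ is the same at every stage, and the probability of stopping grows additively.

\subsection{Analysis of the Bonus Function}

\begin{lem}\label{lem:sound}
For every $\pi$ and $h<H$, we have $\langle\mu_h^\pi,u_h^\pi\rangle\le\alpha$.
\end{lem}
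\begin{proof}
Draw $z_0,\dots,z_k$ independently from $\bar\mu_h^\pi$. Call an index special if its point is $\omega$-independent of the other $k$ points. Independence of a multiset implies independence of each of its submultisets. So each special point is $\omega$-independent of the special points before it, and there are at most $d$ special indices. By symmetry, $0$ is special with probability at most $d/(k+1)$.

An iteration of Algorithm~\ref{alg:novel} can return $1$ only if $z$ is $\omega$-independent of $z_1,\dots,z_k$, because $f,f'\in\cF$. There are at most $1/\omega$ values of $y$. A sum over $\cA(s)$ is at most $m$ times the average over $\cA(s)$. Hence $\langle\mu_h^\pi,u_h^\pi\rangle\le md/(\omega(k+1))\le\alpha$.
\end{proof}

The next lemma says that the bonus detects every state from which a rarely visited set is easy to enter.

\begin{lem}\label{lem:complete}
Let $h<H$, and let $U\subseteq\cS$ satisfy $\nu_{h+1}^\pi(U)\le1/C$. Then
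\[
P_h(U\mid s,a)\le\alpha+2u_h^\pi(s)\qquad\text{for all }(s,a)\in\cS\times\cA.
\]
\end{lem}
\begin{proof}
Put $p(z)=P_h(U\mid z)$ and $D=\bar\mu_h^\pi$. Then $\|p\|_D^2\le\EE_Dp\le1/C$. It suffices to show that $\max_ap(s,a)>\alpha$ implies $u_h^\pi(s)\ge1/2$.

Both $r_h$ and $r_h+p$ lie in $\cF$. By the core property, some $z=(s,a)$ with $a\in\cA(s)$ has $p(z)>\alpha/\sqrt m=4\omega$. The interval $[r_h(z),r_h(z)+p(z)]\subseteq[0,2]$ therefore contains consecutive multiples $y$ and $y'=y+2\omega$ of $2\omega$. We show that the iteration $(a,y)$ returns $1$ with probability at least $1/2$. Define
\[
f_y=r_h+\frac{y-r_h(z)}{p(z)}\,p,
\]
and define $f_{y'}$ in the same way. Both lie in $\cF$, by Assumption~\ref{as:closed} applied to multiples of the indicator of $U$. They take the values $y$ and $y'$ at $z$.

Let $D'=(D+\delta_z)/2$, and let $g$ be the regression function in the first call to \Learn. The squared loss of $f_y$ is zero on the planted example, so its expected loss is at most $\|p\|_D^2/2$. Hence $\|f_y-g\|_{D'}^2\le1/(2C)$. Our parameters satisfy $(\kappa+1)/\sqrt{2C}\le\theta/\sqrt2$ and $\xi\le\theta/4$. Applying~\eqref{eq:learner2} to both calls gives
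\begin{equation}\label{eq:test}
\EE\|f-f_y\|_{D'}^2\le\theta^2,\qquad\EE\|f'-f_{y'}\|_{D'}^2\le\theta^2,\qquad\|f_y-f_{y'}\|_D^2\le1/C\le\theta^2.
\end{equation}
In particular $\EE(f(z)-y)^2\le2\theta^2$, and likewise for $f'$. By Markov's inequality, both errors at $z$ are below $\omega/2$ except with probability $16\theta^2/\omega^2$. In that case $|f(z)-f'(z)|>\omega$.

Also, \eqref{eq:test} gives $\EE\|f-f'\|_D^2\le3(2+1+2)\theta^2=15\theta^2$. So some $z_i$ fails its check with probability at most $15k^2\theta^2/\omega^2$. The total failure probability is at most $31k^2\theta^2/\omega^2=31/64$.
\end{proof}

\subsection{Analysis of the Algorithm}

Fix a stage $j$ and condition on $\rho_1,\dots,\rho_j$. For the analysis, let the inner loop run through all of $t=1,\dots,T$, with $\tau$ drawn independently. This does not change the law of $\pi^\tau$. Define rewards
\[
c_h^t(s,a)=\begin{cases}u_h^{\pi^t}(s)/H&\text{if }j<H,\\ r_h(s,a)&\text{if }j=H,\end{cases}\qquad h\in[j].
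\]
Let $V_h^t$ and $Q_h^t$ be the value functions of $\pi^t$ for these rewards, with $V_{j+1}^t=0$. They take values in $[0,1]$. Given $\pi^t$, the labels~\eqref{eq:label} come from i.i.d.\ examples with regression function
\[
f_h^t=r_h+P_hV_{h+1}^t.
\]
For an interval $I$, let $f_{h,I}$ be the average of $f_h^t$ over $t\in I$. Assumption~\ref{as:closed} gives
\begin{equation}\label{eq:convex}
f_{h,I}=r_h+P_h\Big(\frac1{|I|}\sum_{t\in I}V_{h+1}^t\Big)\in\cF.
\end{equation}

\begin{lem}[Compression Error]\label{lem:merge}
Let $(\wh f,f)$ be $(\wh r_h,r_h)$ or any of the pairs $(\wh f_{h,I},f_{h,I})$. Then
\begin{equation}\label{eq:merge}
\EE\|\wh f-f\|_{D_h}\le\frac{\alpha^2}{2R\sqrt{Cm}}.
\end{equation}
Consequently, for every fixed measure $q\le C\nu_h^{\rho_j}$ of total mass at most one,
\[
\EE\sum_sq(s)\max_{a\in\cA}|\wh f(s,a)-f(s,a)|\le2\alpha.
\]
\end{lem}
\begin{proof}
Let $e_l$ be the largest expected error over dyadic intervals of length $2^l$. The regressions for $\wh r_h$ and $\wh f_{h,\{t\}}$ are well specified, so their expected error is at most $\xi$.

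Consider a merge of $I$ and $I'$, each of length $2^l$. Its regression function is $g=(\wh f_{h,I}+\wh f_{h,I'})/2$, and $\EE\|g-f_{h,I\cup I'}\|_{D_h}\le e_l$. Both $g$ and $f_{h,I\cup I'}$ are determined before the merge. By~\eqref{eq:convex}, we may apply~\eqref{eq:learner2} conditionally on the past. This gives $e_{l+1}\le(\kappa+1)e_l+\xi$. Hence $e_l\le2(\kappa+1)^L\xi$ for $l\le L$, which is~\eqref{eq:merge}.

For the second claim, let $e(s)^2=\sum_{a\in\cA(s)}(\wh f-f)(s,a)^2$. If $e(s)\le\alpha$, the core property bounds the maximum over $\cA$ by $\alpha$. The maximum is always at most $2R$. So it is at most $\alpha+2Re(s)/\alpha$. By the Cauchy--Schwarz inequality, $\langle q,e\rangle\le\sqrt{Cm}\,\|\wh f-f\|_{D_h}$. Now apply~\eqref{eq:merge}.
\end{proof}

Next we compare $\pi^\tau$ with a copy of $\pi^*$ that may be stopped early.

\begin{lem}[One Stage]\label{lem:stage}
Let $q_1,\dots,q_j$ be nonnegative measures, fixed before stage $j$, such that
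\[
q_1=\mu,\qquad q_{h+1}\le\sum_sq_h(s)P_h(\cdot\mid s,\pi_h^*(s)),\qquad q_h\le C\nu_h^{\rho_j}.
\]
Then
\[
\EE\Big[\sum_{h=1}^j\langle q_h,c_h^\tau(\cdot,\pi^*)\rangle-\langle\mu,V_1^\tau\rangle\Big]\le4H\eta.
\]
\end{lem}
\begin{proof}
Put $q_{j+1}=0$. Since $V_{h+1}^t\ge0$,
\[
\langle q_h,Q_h^t(\cdot,\pi^*)\rangle\ge\langle q_h,c_h^t(\cdot,\pi^*)\rangle+\langle q_{h+1},V_{h+1}^t\rangle.
\]
Let $x_h^t=f_h^t-\sigma r_h$. It takes values in $[0,1]$, and $Q_h^t-x_h^t$ does not depend on the action. Subtract $\langle q_h,V_h^t\rangle$ from both sides and sum over $h$. This gives
\begin{equation}\label{eq:pdl}
\sum_{h=1}^j\langle q_h,c_h^t(\cdot,\pi^*)\rangle-\langle\mu,V_1^t\rangle\le\sum_{h=1}^j\big\langle q_h,\ x_h^t(\cdot,\pi^*)-x_h^t(\cdot,\pi^t)\big\rangle.
\end{equation}

Let $\wt\pi_h^t(a\mid s)\propto\exp(\eta\sum_{t'<t}x_h^{t'}(s,a))$. For every sequence of gains in $[0,1]$, exponential weights has regret at most $\eta^{-1}\ln|\cA|+\eta T/8$~\citep[Theorem~2.2]{cbl}. Thus, for every $s$ and every outcome,
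\begin{equation}\label{eq:hedge}
\frac1T\sum_{t=1}^T\big(x_h^t(s,\pi^*)-x_h^t(s,\wt\pi^t)\big)\le2\eta.
\end{equation}
The logits of $\pi_h^t$ and $\wt\pi_h^t$ differ by
\[
\Delta_h^t=\eta\sum_{I\in\mathcal I_t}|I|\big((\wh f_{h,I}-f_{h,I})-\sigma(\wh r_h-r_h)\big).
\]
Along the segment between the two logit vectors, the derivative of the mean of $x_h^t(s,\cdot)$ is its covariance with $\Delta_h^t(s,\cdot)$. This is at most $\frac12\max_a|\Delta_h^t(s,a)|$ in absolute value. Each $q_h$ has mass at most one, so Lemma~\ref{lem:merge} gives
\[
\EE\big\langle q_h,\ x_h^t(\cdot,\wt\pi^t)-x_h^t(\cdot,\pi^t)\big\rangle\le\tfrac12\,\eta T\cdot4\alpha=2\eta.
\]
Together with~\eqref{eq:hedge}, this bounds each term on the right of~\eqref{eq:pdl} by $4\eta$, in expectation and on average over $t$.
\end{proof}

We now define when $\pi^*$ is stopped. Let $s_1^*,\dots,s_H^*$ be a trajectory of $\pi^*$ that is independent of the algorithm. For $h\le j$, let $\cE_{j,h}$ be the event that
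\[
\mu_{h'}^{\pi^*}(s_{h'}^*)\le C\nu_{h'}^{\rho_i}(s_{h'}^*)\qquad\text{for all }h'\le h\text{ and all }i\text{ with }h'\le i\le j.
\]
Define
\[
q_h^j(s)=\Pr[s_h^*=s,\ \cE_{j,h}\mid\rho_1,\dots,\rho_j].
\]
These measures satisfy the hypotheses of Lemma~\ref{lem:stage}. Indeed, the condition at $h'=1$ always holds, so $q_1^j=\mu$. The inclusion $\cE_{j,h+1}\subseteq\cE_{j,h}$ and the Markov property give the second hypothesis. The condition at $h'=h$ and $i=j$ gives the third.

\begin{lem}[Coverage]\label{lem:cover}
$\Pr[\cE_{H,H}]\ge1-11H^3\eta$.
\end{lem}
\begin{proof}
We have $\Pr[\cE_{1,1}]=1$. Fix $j<H$. For $h\in[j]$, let
\[
U_{h+1}=\{s:\mu_{h+1}^{\pi^*}(s)>C\nu_{h+1}^{\rho_{j+1}}(s)\}.
\]
Then $\nu_{h+1}^{\rho_{j+1}}(U_{h+1})\le1/C$. If $\cE_{j,j}$ holds and $\cE_{j+1,j+1}$ fails, then for some $h\in[j]$ the event $\cE_{j,h}$ holds and $s_{h+1}^*\in U_{h+1}$. Given the policies, $\cE_{j,h}$ depends only on $s_1^*,\dots,s_h^*$. Lemma~\ref{lem:complete} therefore gives
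\[
\Pr[\cE_{j,j}\setminus\cE_{j+1,j+1}]\le H\alpha+2\,\EE\sum_{h=1}^j\langle q_h^j,u_h^{\rho_{j+1}}\rangle.
\]
Recall that $\rho_{j+1}=\pi^\tau$. By Lemma~\ref{lem:sound}, $\langle\mu,V_1^\tau\rangle\le\alpha$. By Lemma~\ref{lem:stage}, the expectation above is then at most $H(\alpha+4H\eta)\le5H^2\eta$. So each stage loses probability at most $11H^2\eta$. Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Returns lie in $[0,1]$. Hence $\EE\sum_h\langle q_h^H,r_h(\cdot,\pi^*)\rangle$ is at least the optimal value minus $1-\Pr[\cE_{H,H}]$. By Lemmas~\ref{lem:stage} and~\ref{lem:cover}, the expected suboptimality of $\rho_{H+1}$ is at most
\[
11H^3\eta+4H\eta\le15H^3\eta=\varepsilon/4.
\]
By Markov's inequality, $\rho_{H+1}$ is $\varepsilon/2$-optimal with probability at least $1/2$.

Run Algorithm~\ref{alg:main} independently $J=\lceil\log_2(2/\delta)\rceil$ times. Evaluate each output on $O(\varepsilon^{-2}\log(4J/\delta))$ episodes, by counting the successes of coins whose biases are the returns. Keep the best policy so far. With probability at least $1-\delta$, some run is $\varepsilon/2$-optimal and all estimates are accurate to $\varepsilon/4$. The policy kept is then $\varepsilon$-optimal.

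One run makes $O(H^2T)$ calls to \Learn\ outside \Novel. Each of their $n$ examples takes one episode and at most one call to \Novel. That call takes at most $m(2n+k)/\omega$ episodes. So a run uses $O(H^2Tnm(n+k)/\omega)$ episodes, which gives the bound on $K$.

At most two learners are active at any time, one outside \Novel\ and one inside it. The algorithm stores three policies: $\rho_j$, the current iterate and the best output so far. Together with the new critics and the two test functions, these consist of $O(HL)$ members of $\cF$. It also stores the pending example, the state under test and a constant number of counters. This gives the space bound. Finally, $(\kappa+1)^L=T^{\log_2(\kappa+1)}$, which gives the bound on $1/\xi$.
\end{proof}

\section{Well-Specified Learners}

Definition~\ref{def:learner} asks for some tolerance to misspecification. Many learning algorithms are known to work only when the regression function lies in the class. Call a streaming learner \emph{well-specified} if~\eqref{eq:learner} is required only for $g\in\cF$. On other inputs it may output any member of $\cF$. Such a learner suffices, at the price of an arbitrarily small power of $H\log|\cA|/\varepsilon$ in space.

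\begin{thm}\label{thm:well}
Suppose that Assumption~\ref{as:closed} holds. Suppose that for every $\xi\in(0,1)$ the class $\cF$ has a well-specified streaming learner with $1\le n(\xi)\le(\Lambda/\xi)^c$, where $c$ is a constant. For every fixed integer $L\ge1$, an $\varepsilon$-optimal policy can be found with probability at least $1-\delta$ using
\[
K=\poly\big(\Lambda,R,d,m,H,1/\varepsilon,\log|\cA|,\log(1/\delta)\big)
\]
episodes and space
\[
2M+O\Big(Hb\,\big(H\log_2|\cA|/\varepsilon\big)^{6/L}+b_0+\log K\Big).
\]
Here $M$ and $b$ are maxima over the accuracies used, all of which are inverse polynomial.
\end{thm}
\begin{proof}
Let $N=\lceil(\eta^{-2}\ln|\cA|)^{1/L}\rceil$ and $T=N^L$. Define $\alpha,m,\omega,d,k,\theta$ from this $T$ as before. Merge $N$ intervals of equal length at a time, using their average as the label. Each stack then holds $O(LN)$ functions, which gives the space bound.

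Before passing a label to the learner, round it at random to $\pm R$ without changing its mean. Let $g$ be the regression function and let $f\in\cF$. Couple the examples with examples whose regression function is $f$. The two streams differ with probability at most $n(\xi)\|g-f\|_D/(2R)$. Squared errors never exceed $4R^2$, so
\begin{equation}\label{eq:couple}
\EE\|\wh f-f\|_D^2\le\xi^2+2Rn(\xi)\|g-f\|_D.
\end{equation}

The proof of Theorem~\ref{thm:main} used the learner's accuracy and the value of $C$ only to establish~\eqref{eq:test} and~\eqref{eq:merge}. Inside \Novel, use accuracy $\theta/2$, and set $C=(4Rn(\theta/2)/\theta^2)^2$. Since $\|g-f_y\|_{D'}\le C^{-1/2}$, inequality~\eqref{eq:couple} gives~\eqref{eq:test}.

Outside \Novel, use accuracy $\xi_l$ for intervals of length $N^l$, and accuracy $\xi_0$ for $\wh r_h$, where
\[
\xi_L=\frac{\alpha^2}{4R\sqrt{Cm}},\qquad\xi_l=\frac{\xi_{l+1}^2}{2Rn(\xi_{l+1})}.
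\]
The expected error at level $0$ is at most $\xi_0$. Suppose that the expected error at level $l$ is at most $2\xi_l$. By~\eqref{eq:couple}, the expected squared error at level $l+1$ is at most $3\xi_{l+1}^2$, so the expected error is at most $2\xi_{l+1}$. This proves~\eqref{eq:merge}. Since $L$ and $c$ are constants, $C$ and all $1/\xi_l$ are polynomial.
\end{proof}

\section{The Size of Stable Bonus Functions}

We now show that a stored bonus cannot be made small. For a dataset $\cZ$ and a class $\cF$ containing the zero function, define the confidence width around zero by
\[
w_{\cZ,\beta}(z)=\max\big\{f(z)-f'(z):\ f,f'\in\cF,\ \|f\|_\cZ^2\le\beta,\ \|f'\|_\cZ^2\le\beta\big\}.
\]
Call a function $\wh w$ a \emph{$\Gamma$-faithful bonus} for $(\cZ,\beta)$ if $w_{\cZ,\beta}\le\wh w\le\Gamma w_{\cZ,\Gamma\beta}$ everywhere. Proposition~2 of~\citep{wsy} constructs such bonuses with constant $\Gamma$. When the eluder dimension and both log-covering numbers are $O(d)$, it uses $\wt O(d^2)$ points and a family of bonuses of log-size $\wt O(d^3)$.

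\begin{thm}\label{thm:lower}
Fix $\Gamma\ge1$. For every sufficiently large $d$ there are a finite domain $\cX$ and a class $\cF\ni0$ of functions from $\cX$ to $[0,2]$ with the following properties.
\begin{enumerate}
\item The quantities $\log|\cF|$, $\log|\cX|$ and $\sup_{\omega>0}\dim_E(\cF,\omega)$ are all $O(d)$.
\item Let $\beta\ge d$. If a family $\cW$ contains a $\Gamma$-faithful bonus for $(\cZ,\beta)$ whenever $|\cZ|\le2\Gamma d\beta$, then $\log|\cW|=\Omega(d^3/\log d)$.
\item Suppose also that each member of $\cW$ is the width of a set $\{f\in\cF:\|f-\wh f\|_{\cZ'}^2\le\beta'\}$, with $\wh f\in\cF$, a multiset $\cZ'$ and a fixed $\beta'\le2^d$. Then some $\cZ'$ has $\Omega(d^2/\log d)$ distinct points.
\end{enumerate}
\end{thm}

The construction uses the fact that a small random perturbation gives any Boolean class a small eluder dimension.

\begin{lem}\label{lem:sign}
Let $g_1,\dots,g_N:\cX\to\{0,1\}$, where $2\le|\cX|<\infty$, and let $0<\gamma\le1/8$. There are $\chi_1,\dots,\chi_N:\cX\to\{0,1\}$ such that $\cF=\{0\}\cup\{g_i+\gamma\chi_i:i\in[N]\}$ satisfies
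\[
\dim_E(\cF,\omega)=O(\gamma^{-2}+\log N+\log|\cX|)\qquad\text{for all }\omega>0.
\]
\end{lem}
\begin{proof}
Put $g_0=\chi_0=0$, and choose all values of $\chi_1,\dots,\chi_N$ independently and uniformly. Let
\[
q=\lceil16\ln|\cX|\rceil,\qquad\ell=\big\lceil\max\{16\gamma^{-2},\ 64\ln(N+1),\ 4q\}\big\rceil.
\]
Call two indices \emph{close} on a set $U$ of $\ell$ points if their functions $\chi$ differ on at most $\ell/4$ points of $U$. Fix $U$ and a forest with $q$ edges on $\{0,\dots,N\}$. The functions $\chi_i\oplus\chi_{i'}$ along its edges are independent and uniform. By Hoeffding's inequality, all its edges are close with probability at most $e^{-q\ell/8}$. There are at most $|\cX|^\ell(N+1)^{2q}\le e^{3q\ell/32}$ choices of $U$ and the forest. So we can fix the $\chi_i$ in such a way that no set $U$ has a forest of $q$ close edges.

Suppose that each of $z_1,\dots,z_{2\ell}$ is $\omega'$-independent of its predecessors. Choose a witnessing pair of indices for each $z_t$. The points are distinct, and $\omega'<1+\gamma$. Wherever the functions $\chi$ of a pair differ, the two members of $\cF$ differ by at least $\gamma$. Since $(1+\gamma)^2/\gamma^2\le\ell/4$, every pair with $t>\ell$ is close on $\{z_1,\dots,z_\ell\}$. A spanning forest of these pairs has fewer than $q$ edges. Hence these pairs involve fewer than $2q$ indices.

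We use the following fact. Suppose that each point of a sequence separates two of $p$ given functions that agree on all earlier points. Then the sequence has fewer than $p$ points, because each point strictly refines the partition of the functions by their values so far.

If $\omega'<\gamma$, each witnessing pair agrees exactly on all earlier points. The fact gives $\ell<2q$.

If $\omega'\ge\gamma$, the Boolean parts $g$ of the pair for $z_t$ differ at $z_t$. They differ at no more than one earlier point, since $2(1-\gamma)^2>(1+\gamma)^2$. Join $t$ to the index of that earlier point, if there is one. The resulting graph is a forest, so at least $\ell/2$ of the indices $t>\ell$ are pairwise nonadjacent. Apply the fact to these points and to the Boolean parts. It gives $\ell/2<2q$.

Both cases contradict $\ell\ge4q$. Hence the eluder dimension is less than $2\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
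In this proof let $k=\lfloor d/\log_2d\rfloor$, $n=kd$ and $\gamma=(2\Gamma d)^{-1/2}$. Let $\mathcal J$ be the set of pairs $(S,j)$ with $S\subseteq[n]$, $|S|=k$ and $j\in[d]$. Then $\log|\mathcal J|=O(d)$. Let $\cX$ be the disjoint union of $[n]\times\{0,1\}^d$ and $\mathcal J$. Define
\[
g_{S,j}(i,x)=\mathbf 1[i\in S]\,x_j,\qquad g_{S,j}(S',j')=\mathbf 1[(S',j')=(S,j)].
\]
Apply Lemma~\ref{lem:sign} to obtain $\cF=\{0\}\cup\{f_{S,j}\}$, where $f_{S,j}=g_{S,j}+\gamma\chi_{S,j}$. This proves the first claim.

Let $t=\lfloor2\Gamma\beta/k\rfloor\ge1$. For a matrix $Y\in\{0,1\}^{n\times d}$ with rows $Y_i$, let $\cZ_Y$ contain $t$ copies of each point $(i,Y_i)$. Its size is $tn\le2\Gamma d\beta$. Let $\wh w$ be a faithful bonus for $(\cZ_Y,\beta)$.

If column $j$ of $Y$ is zero on $S$, then $\|f_{S,j}\|_{\cZ_Y}^2\le tn\gamma^2\le\beta$. Hence $\wh w(S,j)\ge1$. If column $j$ is one on $S$, then $\|f_{S,j}\|_{\cZ_Y}^2\ge tk>\Gamma\beta$. Every other member of $\cF$ has value $0$ or $\gamma$ at the point $(S,j)$. Hence $\wh w(S,j)\le\Gamma\gamma<1$.

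Suppose that $Y$ and $Y'$ share a faithful bonus. Then in each column, fewer than $k$ entries are zero in $Y$ and one in $Y'$. The same holds with the roles reversed. So one bonus serves at most $(n+1)^{2kd}$ matrices, and
\[
\log_2|\cW|\ge nd-2kd\log_2(n+1)=\Omega(d^3/\log d).
\]

For the third claim, recall that distinct values of functions in $\cF$ differ by at least $\gamma$. Multiplicities in $\cZ'$ can therefore be capped at $\lfloor\beta'/\gamma^2\rfloor+1$ without changing the confidence set. The center $\wh f$, each point and each capped multiplicity take $O(d)$ bits. If every $\cZ'$ has at most $p$ distinct points, then $\log|\cW|=O((p+1)d)$. The second claim gives $p=\Omega(d^2/\log d)$.
\end{proof}

Theorem~\ref{thm:lower} concerns summaries that preserve confidence widths on arbitrary datasets. It is not a lower bound on regret.

\section{Conclusion}

For classes of bounded eluder dimension that contain all Bellman backups, an agent can explore in the memory needed to run a regression and to hold $\wt O(H)$ value functions. A summary that preserves the confidence widths of its experience can be much larger. Two questions remain open. The first is whether a space-preserving reduction for general classes can also preserve the statistical rate of the learner. The second is whether the learner may be improper when computation is unrestricted.

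\end{document}
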